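# Approximating the Semidefinite Cone by Convex Programs with Low-Rank Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex constraint has rank at most $d$ if it depends on the variables through $d$ affine functions. We consider descriptions of the $n\times n$ positive semidefinite matrices of trace one by $N$ such constraints, with auxiliary variables and finite unions allowed. We prove that a description which admits no eigenvalue below $-\epsilon$ must satisfy
$$\sqrt d+\ln N\ \ge\ c\min\{n,1/\epsilon\}$$
for an absolute constant $c>0$. The constraints may be arbitrary convex sets. For $N\ge n^8$ and $\sqrt d+\ln N<cn$, this determines the best $\epsilon$ up to a constant factor. In particular, a lifted polyhedral approximation within a constant factor needs $e^{\Omega(n)}$ inequalities, which answers a question of Fawzi. The same holds for linear matrix inequalities of order $o(n)$ and for arbitrary convex constraints of rank $o(n^2)$. The lower bound also applies to the cut polytope.

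## 1 Introduction

Yamamoto [18] treats a convex program with one additional constraint $f_1(x)\cdot f_2(x)\le1$. He covers the relevant part of the $(f_1,f_2)$-plane by convex pieces whose points are $\epsilon$-feasible, and solves a convex program for each piece. The method works because the constraint depends on only two quantities. Modelling with second-order cones, exponential cones or small semidefinite blocks rests on the same principle.

We ask how far the principle reaches when all the products $x_ix_j$ of $n$ variables must be handled together. Let
$$
\begin{aligned}
C_n&=\{\,\sigma\sigma^T/n \mid \sigma\in\{-1,1\}^n\,\},\\
D_n&=\{\,Z\mid Z\succeq0,\ \operatorname{tr}Z=1\,\},\\
P_n(\epsilon)&=\{\,Z\mid Z+\epsilon I\succeq0\,\},
\end{aligned}
$$
where $Z$ is a symmetric $n\times n$ matrix. The convex hull of $C_n$ is an affine copy of the cut polytope, and $D_n$ is a semidefinite relaxation of it.

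A *constraint of rank at most $d$*, where $d\ge1$, is a condition $F(z)\in U$ with $F$ an affine map into $R^d$ and $U\subseteq R^d$ convex. Nothing else is assumed about $U$. A *system* consists of one or more such constraints and any number of linear equations, in finitely many variables. A set has an *$(N,d)$-description* if it is a finite union of affine images of solution sets of systems, with at most $N$ constraints in total. Linear inequalities have rank one, and a linear matrix inequality of order $k$ has rank at most $k^2$. Unions account for branching.

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. If $\epsilon\ge0$, $C_n\subseteq Q\subseteq P_n(\epsilon)$ and $Q$ has an $(N,d)$-description, then*
$$\sqrt d+\ln N\ \ge\ c\min\{n,1/\epsilon\}.$$

**Theorem 1.2** *For $n\ge2$, $d\ge1$ and $N\ge n^8$ there is a set $Q$ with an $(N,d)$-description such that $D_n\subseteq Q\subseteq P_n(\epsilon)$ for $\epsilon=8/(\sqrt d+\ln N)$. It is given by $\operatorname{tr}Z=1$ together with linear inequalities or linear matrix inequalities, without auxiliary variables.*

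Thus, for $N\ge n^8$ and $\sqrt d+\ln N<cn$, the best accuracy has order $1/(\sqrt d+\ln N)$. In this range, auxiliary variables, branching and the free choice of convex sets together improve it by at most a constant factor.

Ben-Tal and Nemirovski [2] showed that auxiliary variables reduce exponentially the size of polyhedral approximations of the ball. Braun, Fiorini, Pokutta and Steurer [4] found a spectrahedron for which no such reduction is possible at fine accuracy. For approximating $D_n$ within a constant factor, which corresponds to $\epsilon$ of order $1/n$, Fawzi [6] proved that $e^{\Omega(\sqrt n)}$ linear inequalities are necessary. He asked whether this is tight, the best construction having size $e^{O(n)}$ [1]. Song and Parrilo [14] extended his bound to $\exp\Omega(\min\{\sqrt n,n/k\})$ for blocks of order $k$. They obtained exponential bounds for formulations that impose semidefiniteness on subspaces and use no auxiliary variables.

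For the cut polytope, Fawzi and Parrilo [7] proved exponential bounds for blocks of fixed order. General semidefinite formulations of combinatorial polytopes are treated in [10, 20]. These results concern specific cones, whereas Theorem 1.1 allows every convex constraint of the given rank.

Our proof is based on a central limit theorem for pairs of random vectors whose joint distribution has low rank. For independent vectors, the underlying phenomenon is due to Chakrabarti and Regev [5]: inner products between large sets are distributed nearly as mixtures of translated normal laws. Montanaro [12] used their work to bound the classical cost of transmitting a quantum state. We show that in dimension $m$ the phenomenon persists up to rank $o(m^2)$.

Section 2 reduces Theorem 1.1 to a statement about one matrix. Section 3 proves the limit theorem, and Section 4 completes the lower bound. Section 5 proves Theorem 1.2. Section 6 gives consequences, including one for multiplicative constraints.

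## 2 Reduction to a Slack Matrix

For $x,y\in\{-1,1\}^m$ let
$$M_m(x,y)=(x\cdot y)^2+m .$$
The next lemma is the factorization argument of Yannakakis [19] and of Gouveia, Parrilo and Thomas [9], adapted to our setting.

**Lemma 2.1** *Let $Q$ be as in Theorem 1.1, and let $m$ be an integer with $1\le m\le n$ and $2m\epsilon\le1$. Then $M_m$ is a sum of $N$ entrywise nonnegative matrices of rank at most $d+1$.*

Proof: Let $w=\lfloor n/m\rfloor$, so that $w\ge n/(2m)\ge n\epsilon$. Define $\sigma(x)\in\{-1,1\}^n$ by repeating each coordinate of $x$ exactly $w$ times and padding with ones. Define $b(y)\in R^n$ in the same way, padding with zeros. Since $|b(y)|^2=wm$, the affine function
$$\ell_y(Z)=\frac n{w^2}\,b(y)^TZ\,b(y)+m$$
is nonnegative on $P_n(\epsilon)$. Its value at $\sigma(x)\sigma(x)^T/n$ is $M_m(x,y)$.

Assign each $x$ to one member of the union that contains $\sigma(x)\sigma(x)^T/n$. It suffices to decompose the rows assigned to one member, since the resulting matrices can be extended by zero rows. Write this member as $\pi(\Omega)$, where $\pi$ is affine and
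$$\Omega=\{\,z\in L\mid F_i(z)\in U_i\text{ for all }i\,\}\neq\emptyset$$
for an affine space $L$.

Replacing $U_i$ by $F_i(\Omega)$ does not change $\Omega$. After this replacement, each $F_i$ maps a relative interior point of $\Omega$ into the relative interior of $U_i$ [13, Theorem 6.6]. Hence Fenchel's duality theorem [13, Theorem 31.1] gives vectors $\lambda_i=\lambda_i(y)$ with
$$\inf_\Omega \ell_y\circ\pi=\inf_{z\in L}\Big(\ell_y(\pi z)-\sum_i\lambda_i\cdot F_i(z)\Big)+\sum_i\inf_{u\in U_i}\lambda_i\cdot u .$$
The left side is finite and nonnegative, so all the infima are finite. An affine function bounded below on $L$ is constant there. Therefore
$$\ell_y(\pi z)=\inf_\Omega\ell_y\circ\pi+\sum_i\Big(\lambda_i\cdot F_i(z)-\inf_{u\in U_i}\lambda_i\cdot u\Big)\qquad(z\in\Omega).$$

Substitute a point $z(x)\in\Omega$ with image $\sigma(x)\sigma(x)^T/n$, and absorb the first term into one of the summands. Each summand is then nonnegative and has the form $\lambda_i(y)\cdot F_i(z(x))+\beta_i(y)$. As a matrix in $(x,y)$ it has rank at most $d+1$. □

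## 3 Random Pairs of Low Rank

We shall regard a nonnegative matrix, after scaling, as the distribution of a random pair.

A random vector $X\in R^m$ is *$K$-subgaussian* if $Ee^{u\cdot X}\le e^{K^2|u|^2/2}$ for all $u$. Such a vector has mean zero and satisfies
$$E|u\cdot X|^p\le C_{p,K}|u|^p,\qquad E|X|^p\le C_{p,K}\,m^{p/2}\qquad(p\ge2).$$
By Hölder's inequality, the sum or difference of a $K$-subgaussian and a $K'$-subgaussian vector is $(K+K')$-subgaussian, whatever their dependence.

For $X\in\{-1,1\}^m$, let $\mathrm{KL}(X)$ be the relative entropy of its law with respect to the uniform law. The entropy inequality gives $u\cdot EX\le \mathrm{KL}(X)+|u|^2/2$ for all $u$. Hence
$$|EX|^2\le2\,\mathrm{KL}(X).\tag{3.1}$$

We denote by $H_j$ the monic Hermite polynomial of degree $j$ for the standard normal density $\varphi$. We use four known theorems.

* **Bonami [3].** If $h$ is a polynomial of degree at most $q$ in independent uniform signs and $p\ge2$, then $\|h\|_p\le(p-1)^{q/2}\|h\|_2$.
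* **Marton [11].** Any $X\in\{-1,1\}^m$ can be coupled with a uniform vector so that their expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(X)/2}$.
* **Strassen [15].** If $Y,Y'$ are integrable random vectors and $Ef(Y)\le Ef(Y')$ for every convex $f$, then they can be coupled so that $E[Y'\mid Y]=Y$.
* **Talagrand [16].** There is an absolute constant $c_0$ such that, in any dimension, $E\max_{u\in T}u\cdot Y\le c_0K\,E\max_{u\in T}u\cdot W$ for every finite set $T$, every $K$-subgaussian $Y$ and standard normal $W$.

Let $(X,Y)$ be a random pair in which $X$ takes finitely many values. Its *rank* is the rank of the bilinear form $(\phi,\psi)\mapsto E\,\phi(X)\psi(Y)$ on the $L^2$ spaces of the two marginals. If $Y$ also takes finitely many values, this is the rank of the matrix of probabilities.

**Lemma 3.1** *Let $(X,Y)$ have rank at most $r$, and let $\mu$ be the product of its marginals.*

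*(a) If $X'$ is generated from $X$ and $Y'$ from $Y$ with independent randomness, and $X'$ takes finitely many values, then $(X',Y')$ has rank at most $r$.*

*(b) The density $\rho$ of $(X,Y)$ with respect to $\mu$ satisfies $\|\rho\|_2^2\le r$.*

*(c) For $h\in L^2(\mu)$ we have $|Eh(X,Y)|\le r\|h\|_{op}$, where $\|h\|_{op}$ is the norm of the integral operator with kernel $h$ between the marginal $L^2$ spaces.*

Proof: In (a) the new form is the old one composed with two linear maps. By the Cauchy–Schwarz inequality the form has norm at most one. Its singular value decomposition therefore gives $\rho=\sum_{i\le r}s_i\,\phi_i\otimes\psi_i$, with orthonormal families $(\phi_i)$ and $(\psi_i)$ and with $0\le s_i\le1$. This proves (b) and (c). □

The next lemma is taken from van Handel [17] and rests on a tensorization argument of J. Liu. We include a proof of the case we need.

**Lemma 3.2** *A $K$-subgaussian vector $Y$ with finitely many values can be coupled with a standard normal vector $W$ so that $Y=c_0K\,E[W\mid Y]$.*

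Proof: By Strassen's theorem it suffices to show that $Ef(Y)\le Ef(c_0KW)$ for every convex $f:R^m\to R$. For each value $t$ of $Y$, choose an affine minorant $v\mapsto u_t\cdot v+\beta_t$ of $f$ which is exact at $t$.

For large $k$, choose nonnegative integers $k_t$ with sum $k$ and $|k_t-kP(Y=t)|\le1$. Let $T$ be the set of sequences $(t_1,\dots,t_k)$ in which each $t$ occurs $k_t$ times. The sum $\sum_i\beta_{t_i}$ is constant on $T$. A vector $(Y_1,\dots,Y_k)$ of independent copies of $Y$ is $K$-subgaussian, so Talagrand's theorem gives
$$E\max_T\sum_i(u_{t_i}\cdot Y_i+\beta_{t_i})\le E\max_T\sum_i(c_0K\,u_{t_i}\cdot W_i+\beta_{t_i})\le k\,Ef(c_0KW).$$

The sequence $(Y_1,\dots,Y_k)$ can be moved into $T$ by changing $O(\sqrt k)$ entries in expectation, and each change alters the sum by a bounded amount. Hence the left side is at least $kEf(Y)-O(\sqrt k)$. Divide by $k$ and let $k\to\infty$. □

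**Lemma 3.3** *Let $X,Y\in R^m$ be $K$-subgaussian with finitely many values, and let $(X,Y)$ have rank at most $r$. Then*
$$E(X\cdot Y)^8\le C_K\,(E|X|^8+rm^2).$$

Proof: Generate $W$ from $Y$ as in Lemma 3.2, using new randomness. The pair $(X,W)$ has rank at most $r$, and Jensen's inequality gives
$$E(X\cdot Y)^8\le(c_0K)^8E(X\cdot W)^8 .$$

Let $h(x,w)=|x|^8H_8(x\cdot w/|x|)$, with $h(0,w)=0$. Since $t^8\le2H_8(t)+C$ for all real $t$, Lemma 3.1 (c) yields
$$E(X\cdot W)^8\le 2r\|h\|_{op}+C\,E|X|^8 .$$

The operator with kernel $h$, multiplied by its adjoint, has kernel
$$E\,h(x,W)h(\tilde x,W)=8!\,(x\cdot\tilde x)^8 .$$
We bound the operator norm of this product by its Hilbert–Schmidt norm. With $\tilde X$ an independent copy of $X$, we obtain
$$\|h\|_{op}^4\le(8!)^2E(X\cdot\tilde X)^{16}\le C'_K\,E|\tilde X|^{16}\le C''_K\,m^8 .$$
Thus $\|h\|_{op}=O_K(m^2)$. □

In the next two lemmas we consider sequences of pairs whose dimension $m$ tends to infinity.

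**Lemma 3.4** *Let $G$ and $G'$ each be uniform on $\{-1,1\}^m$, and let $(G,G')$ have rank $r=o(m^2)$. Then $s=G\cdot G'/\sqrt m$ converges in distribution to the standard normal law.*

Proof: Throughout the proof, $E$ refers to the law of $(G,G')$, and $\|\cdot\|_p$ refers to the uniform law on pairs $(g,g')$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We take $m$ large.

*Step 1: polynomials of bounded degree.* The density $\rho$ of the pair has $\|\rho\|_1=1$ and $\|\rho\|_2\le m$. For $p=\ln m$, interpolation gives $\|\rho\|_{p/(p-1)}\le m^{2/p}=e^2$. By the inequalities of Hölder and Bonami, every polynomial $h(g,g')$ of degree at most $q$ satisfies
$$|Eh(G,G')|\le e^2(\ln m)^{q/2}\|h\|_2.\tag{3.2}$$

Write $g_S=\prod_{i\in S}g_i$. Let $\Gamma_{ab}$ be the matrix with entries $E\,G_SG'_T$, where $|S|=a$ and $|T|=b$. It has rank at most $r$, so (3.2) gives
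$$\|\Gamma_{ab}\|_F\le e^2(\ln m)^{(a+b)/2},\qquad\|\Gamma_{ab}\|_*\le e^2m(\ln m)^{(a+b)/2}.\tag{3.3}$$

Fix $j\ge2$. Expanding in the signs $g_ig_i'$, we have
$$H_j(g\cdot g'/\sqrt m)=j!\,m^{-j/2}\sum_{|S|=j}g_Sg'_S+R_j,$$
where $R_j$ has lower degree and is orthogonal to the first term. Each fixed moment of a normalized sum of $m$ independent signs differs from the normal moment by $O(1/m)$. Hence the left side has squared norm $j!+O(1/m)$. So does the first term on the right, and therefore $\|R_j\|_2=O(m^{-1/2})$. By (3.2),
$$|EH_j(s)|\le j!\,m^{-j/2}\|\Gamma_{jj}\|_*+o(1).\tag{3.4}$$
For $j\ge3$ this tends to zero by (3.3).

*Step 2: degree two.* Here (3.3) loses a logarithmic factor, which we remove by repeated squaring. For $0<\delta<1$ let
$$F(\delta)=\max\{\,\langle A,\Gamma_{22}\rangle\mid \|A\|\le1/m,\ \|A\|_F\le\delta\,\}.$$
Take a maximizer $A$ and put $h=\sum_{S,T}A_{ST}\,g_Sg'_T$. Then $F(\delta)^2=(Eh)^2\le Eh^2$.

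For $a=2,4$ define a 0-1 matrix $\Lambda_a$ as follows. Its rows are indexed by the $a$-element sets and its columns by ordered pairs $(S,S')$ of two-element sets. An entry is one when the row set equals the symmetric difference $S\triangle S'$. Different rows have disjoint supports. A row of $\Lambda_4$ has $6$ ones and a row of $\Lambda_2$ has $2(m-2)$ ones. Thus
$$\|\Lambda_4\|=\sqrt6,\qquad\|\Lambda_2\|\le\sqrt{2m}.$$

For $a,b\in\{2,4\}$, the part of $h^2$ of degree $a$ in $g$ and $b$ in $g'$ has coefficient matrix $\Lambda_a(A\otimes A)\Lambda_b^T$. The contributions to $Eh^2$ are as follows.

* The constant term is $\|A\|_F^2\le\delta^2$.
* Nonconstant terms in $g$ alone or in $g'$ alone contribute zero, because the marginals are uniform.
* For $(a,b)=(2,4),(4,2),(4,4)$, the coefficient matrices have operator norm $O(m^{-3/2})$. By (3.3) they contribute $O(m^{-1/2}\ln^4m)$ in total, which is at most $m^{-1/3}$.
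* The matrix $A'=\Lambda_2(A\otimes A)\Lambda_2^T$ has $\|A'\|\le2/m$. By Bonami's inequality, $\|A'\|_F\le\|h\|_4^2\le81\delta^2$. Hence its contribution is at most $81F(\delta^2)$.

Consequently
$$F(\delta)^2\le\delta^2+81F(\delta^2)+m^{-1/3}.$$
Let $\kappa(\delta)=\max\{1,F(\delta)/\delta\}$. For $\delta\ge m^{-1/6}$ we obtain $\kappa(\delta)^2\le83\,\kappa(\delta^2)$, that is,
$$\kappa(\delta)/83\le\big(\kappa(\delta^2)/83\big)^{1/2}.\tag{3.5}$$
By (3.3) we also have $\kappa\le e^2\ln^2m$ everywhere.

Now fix $\delta$, and let $i$ be the least nonnegative integer with $\delta^{2^i}<m^{-1/6}$. Then $2^i>\ln m/(6\ln(1/\delta))$. Applying (3.5) $i$ times gives
$$\kappa(\delta)\le83\,(e^2\ln^2m)^{2^{-i}}=83+o(1).$$

There is a partial isometry $B$ of rank at most $r$ with $\langle B,\Gamma_{22}\rangle=\|\Gamma_{22}\|_*$. For large $m$ we have $\sqrt r/m\le\delta$, so $B/m$ is admissible in the definition of $F(\delta)$. Hence $\limsup\|\Gamma_{22}\|_*/m\le83\delta$. Since $\delta$ is arbitrary, (3.4) gives $EH_2(s)\to0$.

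*Step 3: the limit.* We have shown that $EH_j(s)\to0$ for every $j\ge2$. In particular $Es^2\to1$, so $Es$ is bounded, and then every moment of $s$ is bounded. Take any subsequence along which $Es\to\alpha$ and the law of $s$ converges.

The limit law has the same moments as the signed measure $(1+\alpha t)\varphi(t)\,dt$. Its even moments are those of the normal law. The Fourier transforms of both measures are therefore given by the same everywhere convergent power series, and the measures coincide. The limit law is nonnegative, so $\alpha=0$. □

**Lemma 3.5** *Let $X,Y\in\{-1,1\}^m$ have means $a$ and $b$. Suppose that*

*(a) $(X,Y)$ has rank $o(m^2)$,*

*(b) $\mathrm{KL}(X)+\mathrm{KL}(Y)=o(m)$,*

*(c) $X-a$ and $Y-b$ are $K$-subgaussian, with $K$ independent of $m$.*

*Then $(X\cdot Y-a\cdot b)/\sqrt m$ converges in distribution to the standard normal law.*

Proof: Using Marton's couplings with independent randomness, generate a uniform $G$ from $X$ and a uniform $G'$ from $Y$. Put
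$$\bar X=X-a,\qquad\bar Y=Y-b,\qquad\Delta=\bar X-G,\qquad\Delta'=\bar Y-G'.$$
Then
$$X\cdot Y-a\cdot b=G\cdot G'+\Delta\cdot\bar Y+\Delta'\cdot G+a\cdot\bar Y+b\cdot\bar X.\tag{3.6}$$

By (3.1) and (b), $|a|^2+|b|^2=o(m)$. Hence, by (c), the last two terms have second moment $o(m)$.

Marton's bound now gives $E|\Delta|^2=o(m)$. The vector $\Delta$ is $(K+1)$-subgaussian, so
$$E|\Delta|^8\le(E|\Delta|^2)^{1/2}(E|\Delta|^{14})^{1/2}=o(m^4).$$
The same holds for $\Delta'$.

By Lemma 3.1 (a), the pairs $(\Delta,\bar Y)$, $(\Delta',G)$ and $(G,G')$ have rank $o(m^2)$. Lemma 3.3 shows that $\Delta\cdot\bar Y$ and $\Delta'\cdot G$ have eighth moment $o(m^4)$. After division by $\sqrt m$, the last four terms of (3.6) therefore tend to zero in probability. Lemma 3.4 applies to the first term. □

## 4 Partition of the Slack Matrix

The summands supplied by Lemma 2.1 need not satisfy condition (c) of Lemma 3.5. We obtain it by cutting them into submatrices, an operation which does not increase rank. The argument is in the spirit of the decompositions into dense rectangles used in communication complexity [8]. We write $\mathcal H$ for Shannon entropy with natural logarithms.

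**Lemma 4.1** *Let $(I,X,Y)$ be a random element of $\{1,\dots,N\}\times\{-1,1\}^m\times\{-1,1\}^m$ such that $X$ and $Y$ are each uniform. This set has a partition into cells $\{i\}\times A\times B$ for which the cell $J$ containing $(I,X,Y)$ has the following properties.*

*(a) $\mathcal H(J)\le5\ln N$.*

*(b) Conditionally on any cell of positive probability, the centered vectors $X-E[X\mid J]$ and $Y-E[Y\mid J]$ are $K$-subgaussian, where $K$ is an absolute constant.*

Proof: For a partition of the stated form, let $a_J=E[X\mid J]$ and $b_J=E[Y\mid J]$. Among the finitely many such partitions, choose one that maximizes
$$\Phi=E(|a_J|^2+|b_J|^2)-5\mathcal H(J).$$

Since $X$ is uniform, the average of $\mathrm{KL}(X\mid J=j)$ is the mutual information of $X$ and $J$, which is at most $\mathcal H(J)$. The same is true of $Y$. Thus
$$\sum_jP(J=j)\big(\mathrm{KL}(X\mid J=j)+\mathrm{KL}(Y\mid J=j)\big)\le2\mathcal H(J).\tag{4.1}$$
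Together with (3.1), this gives $\Phi\le-\mathcal H(J)$. The partition by the value of $I$ alone has $\Phi\ge-5\ln N$. This proves (a).

To prove (b), fix a cell $j$, a unit vector $u$ and $t>0$. Let $p$ be the conditional probability of the event $u\cdot(X-a_j)\ge t$. Then $p<1$, and we may suppose that $p>0$. Split the cell according to this event.

The quantity $E|a_J|^2$ increases by at least $P(J=j)\,pt^2$, and $E|b_J|^2$ does not decrease. The entropy increases by at most $P(J=j)\,p\ln(e/p)$. By maximality, $t^2\le5\ln(e/p)$, that is,
$$p\le e^{1-t^2/5}.$$
A centered vector with this tail bound in every direction is subgaussian with an absolute constant. The same argument applies to $Y$. □

**Theorem 4.2** *There is an absolute constant $c_1>0$ such that, if $M_m$ is a sum of $N$ entrywise nonnegative matrices of rank at most $r$, then $\sqrt r+\ln N\ge c_1m$.*

Proof: Otherwise there is a sequence of decompositions $M_m=\sum_{i\le N}f_i$ with $(\sqrt r+\ln N)/m\to0$. Since $r\ge1$, we have $m\to\infty$. Define
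$$P(I=i,\,X=x,\,Y=y)=\frac{f_i(x,y)}{2m\cdot4^m}.$$
Every row and column of $M_m$ has average $2m$. Hence this is a probability distribution, and $X$ and $Y$ are uniform.

Take the partition of Lemma 4.1. By (4.1) and Markov's inequality, there is a sequence $\theta_m\to0$ such that the cells with
$$\mathrm{KL}(X\mid J=j)+\mathrm{KL}(Y\mid J=j)\le\theta_m m$$
have total probability $1-o(1)$. Call these cells good.

On any cell the conditional law of $(X,Y)$ is proportional to a submatrix of some $f_i$, so it has rank at most $r$. Lemma 3.5 therefore applies to every sequence of good cells. Fix $\xi\in R$. Choosing for each $m$ the good cell with the largest error, we see that
$$E\big[e^{\mathrm i\xi X\cdot Y/\sqrt m}\mid J=j\big]=e^{\mathrm i\xi a_j\cdot b_j/\sqrt m}\,e^{-\xi^2/2}+o(1)$$
uniformly over good cells. It follows that
$$\limsup\big|Ee^{\mathrm i\xi X\cdot Y/\sqrt m}\big|\le e^{-\xi^2/2}.\tag{4.2}$$

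On the other hand, $(X,Y)$ has density $(1+t^2)/2$ with respect to the uniform law, where $t=x\cdot y/\sqrt m$. Under the uniform law, $t$ is asymptotically standard normal and has bounded fourth moment. Hence
$$Ee^{\mathrm i\xi X\cdot Y/\sqrt m}\to\int e^{\mathrm i\xi t}\,\frac{1+t^2}2\,\varphi(t)\,dt=\Big(1-\frac{\xi^2}2\Big)e^{-\xi^2/2}.$$
For $\xi=3$ this contradicts (4.2). □

Proof of Theorem 1.1: If $\epsilon>1/2$, the assertion holds for any $c\le1/2$, since $d\ge1$. Otherwise let $m=\min\{n,\lfloor1/(2\epsilon)\rfloor\}$, with $m=n$ when $\epsilon=0$. Then $m\ge\frac14\min\{n,1/\epsilon\}$. Lemma 2.1 and Theorem 4.2 give
$$\sqrt{d+1}+\ln N\ge c_1m .$$
Since $\sqrt{d+1}\le\sqrt{2d}$, we may take $c=\min\{1/2,\,c_1/6\}$. □

The argument is by contradiction and does not provide a numerical value of $c$.

## 5 Construction of the Approximation

We impose semidefiniteness, exactly or approximately, on a small family of subspaces. Related constructions appear in [1, 14].

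Proof of Theorem 1.2: Let $W$ be an $n\times k$ matrix of independent standard normal entries, and let $S=WW^T$. For a unit vector $a$, direct computation gives
$$E[Saa^TS]=k(k+1)aa^T+kI,\qquad E[(a^TSa)S]=2k\,aa^T+k^2I.\tag{5.1}$$

By Carathéodory's theorem, $E[S\otimes S]$ is a nonnegative combination of at most $n^4$ tensors $S_j\otimes S_j$, where $S_j=W_jW_j^T$. Let $\omega_j$ be the weights. For $Z$ of trace one put $B_j=W_j^TZW_j$ and $b_j=W_j^Ta$. Then (5.1) yields, for every unit $a$,
$$\sum_j\omega_j\,b_j^TB_jb_j=k(k+1)\,a^TZa+k,\qquad\sum_j\omega_j|b_j|^2\operatorname{tr}B_j=2k\,a^TZa+k^2.\tag{5.2}$$

*Linear matrix inequalities.* Let $k=\lfloor\sqrt d\rfloor$ and impose $B_j\succeq0$ for all $j$. These constraints hold on $D_n$ and have rank at most $d$. By (5.2) they imply
$$a^TZa\ge-\frac1{k+1}\ge-\frac1{\sqrt d}.$$

*Linear inequalities.* Let $k=\lfloor\log_{16}\sqrt N\rfloor\ge1$. Impose $\zeta^TB_j\zeta\ge0$ for all $j$ and all integer vectors $\zeta$ with $\|\zeta\|_1\le2k$. These inequalities hold on $D_n$, and their number is at most
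$$n^4\,2^k\binom{3k}k\le n^4\,16^k\le N.$$

Given a unit vector $b\in R^k$, round the coordinates of $\sqrt k\,b$ to adjacent integers, independently and without bias. The resulting vector $\zeta$ has $\|\zeta\|_1\le2k$. Moreover $E\zeta\zeta^T-k\,bb^T$ is diagonal with entries in $[0,1/4]$. The diagonal of $B_j$ is nonnegative, since the coordinate vectors are among the $\zeta$. By homogeneity we obtain
$$b^TB_jb+\frac{|b|^2}{4k}\operatorname{tr}B_j\ge0\qquad\text{for all }b\in R^k.$$
Together with (5.2) this gives $(k(k+1)+\frac12)\,a^TZa+\frac54k\ge0$. Hence
$$a^TZa\ge-\frac5{4(k+1)}\ge-\frac7{\ln N}.$$

The better of the two constructions has accuracy $\min\{1/\sqrt d,\,7/\ln N\}\le8/(\sqrt d+\ln N)$. □

## 6 Semidefinite and Multiplicative Constraints

The matrices of trace one in $P_n(\epsilon)$ form the dilation of $D_n$ about $I/n$ by the factor $1+n\epsilon$. Theorem 1.1 therefore gives the following.

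**Corollary 6.1** *Let $\rho\ge1$ and $D_n\subseteq Q\subseteq I/n+\rho(D_n-I/n)$. If $Q$ is a projection of a set defined by linear equations and $N$ linear matrix inequalities of order at most $k$, then*
$$k+\ln N\ge cn/\rho .$$

For $k=1$ and fixed $\rho>1$, this shows that the order $n$ in the exponent of the construction discussed in [6] is optimal. The number of blocks remains exponential for every $k\le cn/(2\rho)$.

**Corollary 6.2** *Every $(N,d)$-description of*
$$\operatorname{conv}\{\,(x_ix_j)_{i<j}\mid x\in[-1,1]^n\,\}$$
*has $d\ge c^2n^2/4$ or $N\ge e^{cn/2}$.*

Proof: The products are affine in each variable separately, so the hull is generated by the sign vectors. It is therefore affinely isomorphic to $\operatorname{conv}C_n$. Apply Theorem 1.1 with $\epsilon=0$. □

Both alternatives have the correct order. One constraint of rank $\binom n2$ describes this set, and so do $2^n$ linear inequalities on the weights of its vertices.

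Finally we allow nonconvex multiplicative constraints, using the covering of [18]. Let $\Omega$ be the solution set of a system of $N$ constraints of rank at most $d$. Let $f_{j1},f_{j2}$ $(j=1,\dots,p)$ be affine functions whose values on $\Omega$ lie in $[1/\beta,\beta]$, where $\beta>1$. Define
$$\Omega(\eta)=\{\,z\in\Omega\mid f_{j1}(z)\cdot f_{j2}(z)\le1+\eta\ \text{ for }j=1,\dots,p\,\}.$$

**Corollary 6.3** *Suppose that $\eta>0$ and that an affine map $\pi$ satisfies $C_n\subseteq\pi(\Omega(0))$ and $\pi(\Omega(\eta))\subseteq P_n(\epsilon)$. Then*
$$\sqrt d+\ln(N+p)+p\ln q\ \ge\ c\min\{n,1/\epsilon\},\qquad\text{where } q=\Big\lceil\frac{2\ln\beta}{\ln(1+2\sqrt\eta)}\Big\rceil .$$

Proof: Let $\xi_l=(1+2\sqrt\eta)^l/\beta$ for $l=0,\dots,q$. The intervals $[\xi_l,\xi_{l+1}]$ cover $[1/\beta,\beta]$. A point with $u_1u_2\le1$ and $\xi_l\le u_1\le\xi_{l+1}$ satisfies the chord inequality
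$$u_1/\xi_l+\xi_{l+1}u_2\le1+\xi_{l+1}/\xi_l .$$
For positive $u_1,u_2$, this inequality implies
$$u_1u_2\le1+\frac{(\xi_{l+1}-\xi_l)^2}{4\xi_l\xi_{l+1}}\le1+\eta$$
by [18, Lemma 3.1 (g)].

Choosing one chord for each $j$ gives $q^p$ systems of $N+p$ constraints each. The union of their solution sets lies between $\Omega(0)$ and $\Omega(\eta)$. Apply Theorem 1.1 to its image under $\pi$. □
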